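# LEARNING FROM FALLIBLE CORRECTIONS: A SQUARE-ROOT LAW FOR MARKOV REVIEW HISTORIES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Guarantees for learning from corrected labels usually require that a review reveal the truth. We study histories in which no label is trusted. Each of $N$ items passes through $k$ reviewers, who may replace the current label according to an unknown, item-specific, time-homogeneous Markov chain. We assume that wrong labels are edited with probability at least $p$, that the true label is edited at most $1-\gamma$ times as often as any wrong one, and that at least a fixed fraction of the edits to a wrong label produce the truth. Given these parameters, a signed loss correction attains excess clean risk $O(e^{-c\mathcal E})$, where

$$\mathcal E=\min\{H,\ \gamma\sqrt{pkH},\ \gamma\sqrt p\,k\},\qquad H=1+\log(N/d).$$

This holds for every countable label space and every bounded loss class of pseudo-dimension $d\le N$. For binary classification with $p\le1/4$ and $\gamma\le1/2$, the exponent is optimal up to a universal factor. In that setting, recovering one item's label with error $\varepsilon$ takes order $\log(1/\varepsilon)/(p\gamma^2)$ reviews. Learning takes only order $\log(1/\varepsilon)/\sqrt{p\gamma^2}$ reviews per item, at the unavoidable price of a pool exponential in that number. In the continuous-time version of the model, dated histories of any positive length identify the clean distribution exactly.

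## 1 INTRODUCTION

Many datasets are maintained by revision. A model or an annotator proposes a label, and later readers either leave it in place or change it. The resulting log is informative, but its last entry need not be correct. Reviewers overlook errors, defer to what they are shown, and sometimes damage a label that was right.

The framework of partially corrected labels (PCL; Anonymous, 2026) asks what such records identify under unrestricted instance-dependent noise. It obtains identification when review reveals the clean label and selection for review does not depend on that label given the observed data. It also shows that a single voluntary review with unknown selection probabilities does not identify the clean distribution. Both conditions of the positive result are restrictive. Editors act because they notice errors, and in the baseline arm of that paper's user study, 11.0% of unedited acceptances and 3.1% of edited ones were wrong. Identification from repeated annotation (Liu et al., 2023) does not cover this case, because each reviewer sees the previous answer. This leaves the following question: *if no reviewer is reliable and every edit is voluntary, how much history is needed to learn the clean task?*

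We answer it, up to constants in the exponent, for histories that form a Markov chain on each item. The chain may depend on the instance, the true label, and any unobserved source of difficulty. The main requirement is that the truth be the label least likely to be changed. The sample size and the history length then interact in three regimes. Long histories can be cleaned item by item. For shorter histories, the required length falls in inverse proportion to the logarithm of the pool size. This exchange stops once the factor $1/(p\gamma^2)$ in the required length has become its square root, and no larger pool can improve it further. The learner in the last two regimes assigns each item a signed combination of labels, which is very noisy but has almost the correct expectation.

## 2 LEARNING FROM FALLIBLE CORRECTIONS

We first define the review process and establish its limits. We then construct the signed labels and derive matching bounds for learning.

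### 2.1 Setting and Review Process

Let $\mathcal Y$ be a countable label space. An item is a draw of $(X,Y,\tilde Y_0,Q)$ from an arbitrary joint law. Here $Y$ is the clean label, $\tilde Y_0$ is the initial label, and $Q=(q_{jj'})_{j\ne j'}$ is a nonnegative array describing how reviewers treat the item. Write $a_j=\sum_{j'\ne j}q_{jj'}$. We consider two kinds of record.

* **Rounds.** Each $a_j\le1$. Given the item, $\tilde Y_0,\dots,\tilde Y_k$ is a Markov chain that moves from $j$ to $j'\neq j$ with probability $q_{jj'}$.
* **Dated histories.** For each item, $\sup_j a_j<\infty$. Given the item, $(\tilde Y_t)_{0\le t\le T}$ is a continuous-time chain with jump rates $q_{jj'}$.

The first description holds whenever reviewers are drawn independently from a fixed population and see only the item and its current label. The second holds when such reviewers arrive at a constant, possibly item-dependent, Poisson rate.

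The learner observes $X$ and the history for $N$ independent items. It never observes $Y$ or $Q$. For a loss $\ell\in[0,1]$, let $R(f)=\mathbb E\,\ell(f(X),Y)$. We assume that $\{(x,y)\mapsto\ell(f(x),y):f\in\mathcal F\}$ has pseudo-dimension at most $d$, where $1\le d\le N$, and satisfies the usual measurability conditions. For binary 0–1 loss, this dimension is the VC dimension of $\mathcal F$.

**Assumption 1 (Admissible review).** *Fix $p>0$ and $\gamma,r\in(0,1]$, with $p\le1$ for rounds. Almost every item is $(p,\gamma,r)$-admissible, meaning that for every $j\ne Y$:*

*(i) Attention: $a_j\ge p$.*

*(ii) Stability: $a_Y\le(1-\gamma)a_j$.*

*(iii) Repair: $q_{jY}\ge r a_j$.*

For binary labels, (iii) always holds with $r=1$. With more labels, most edits may be wrong. Nothing is assumed about $\tilde Y_0$. Our procedures take $(p,\gamma,r)$ as inputs. To cover violations of the assumption, let $\beta$ denote the probability that an item is not $(p,\gamma,r)$-admissible.

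### 2.2 From Non-identifiability to Identification

Three obstacles appear already with two labels and no features.

**Theorem 2 (Limits of fallible review).** *Let $\mathcal Y=\{0,1\}$, $p\le1/4$, $\gamma\le1/2$ and $k\ge1$. Among rounds models that satisfy Assumption 1 and have constant $X$:*

*(i) There is a model in which every estimate of an item's clean label errs with probability at least $\frac14e^{-18kp\gamma^2}$, even if the model is known.*

*(ii) There are two models with $\mathbb P(Y=1)=3/5$ and $2/5$, respectively, in which each individual $\tilde Y_t$ has the same law.*

*(iii) There are two models with the same law of $(\tilde Y_0,\dots,\tilde Y_k)$ whose values of $\mathbb P(Y=1)$ differ by at least $\frac16e^{-18k\gamma\sqrt p}$.*

The proof is in Appendix A.1. Part (ii) shows that the versions of an item must be linked: separate snapshots of the dataset fail however long review continues. The exponents in (i) and (iii) differ, which suggests that the population can be recovered well before any single item can. The next result confirms this. Below, $\|\cdot\|_1$ is the total mass norm of a signed measure and $\delta_y$ is a point mass.

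**Theorem 3 (Signed labels and identification).** *For each $r$ there is a constant $C$ with the following property. For all $p,\gamma$, $T>0$ and $L\ge1$, a randomized rule maps a dated history to a signed measure $W$ on at most $10/r$ labels such that*

$$\|W\|_1\le\exp\Big\{C\Big(L+\frac{L^2}{p\gamma^2T}\Big)\Big\},\tag{1}$$

$$\big\|\mathbb E[W\mid X,Y,\tilde Y_0,Q]-\delta_Y\big\|_1\le e^{-L}+2\cdot\mathbf 1\{\text{the item is not admissible}\}.\tag{2}$$

*The same holds for rounds, with $k$ in place of $T$, provided that $k\ge CL/(\gamma\sqrt p)$. Consequently:*

*(i) Two rounds models that satisfy Assumption 1 and have the same observed law give laws of $(X,\tilde Y_0,Y)$ within total variation distance $e^{1-k\gamma\sqrt p/C}$.*

*(ii) For every $T>0$, dated histories identify the law of $(X,\tilde Y_0,Y)$ among models in which almost every item is admissible for some item-dependent positive $(p,\gamma,r)$.*

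The proof is in Appendix A.2. Part (ii) recovers every object identified in PCL: the correction posterior, the clean posterior, the noise transition on its support, and the clean risk. For finite $\mathcal Y$, it requires only that $a_Y<a_j$ and $q_{jY}>0$ for all $j\ne Y$.

The rule has two factors. The first compares how long the frequently occurring labels survive, and sharpens this comparison by deconvolution. It uses only ratios of waiting times. The second reweights items by their total waiting time, so that items with enough activity inside the window stand in for those without. Given the ratios, the total has a Gamma distribution whatever the chain is. This fact allows the two factors to be combined.

### 2.3 Learning with Signed Labels

Compute $W_i$ for each item and let $\hat f$ minimize, to within $1/N$,

$$\hat R(f)=\frac1N\sum_{i=1}^N\sum_{y}W_i(y)\,\ell(f(X_i),y),\qquad f\in\mathcal F.\tag{3}$$

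No noise model or review propensity is fitted. Put $H=1+\log(N/d)$ and

$$\mathcal E=\begin{cases}\min\{H,\ \gamma\sqrt{pkH},\ \gamma\sqrt p\,k\}&\text{for rounds},\\[2pt] \min\{H,\ \gamma\sqrt{pTH}\}&\text{for dated histories}.\end{cases}$$

**Theorem 4 (Learning from fallible corrections).** *There are $c,C>0$, depending only on $r$, and a choice of signed labels for which*

$$\mathbb E R(\hat f)-\inf_{f\in\mathcal F}R(f)\le Ce^{-c\mathcal E}+4\beta.$$

*If $p\gamma^2k\ge CH$ (for dated histories, $p\gamma^2T\ge CH$), the first term can be replaced by $C\sqrt{d/N}$.*

**Theorem 5 (Optimality of the exponent).** *Consider binary 0–1 loss and any $\mathcal F$ of VC dimension $d$, with $1\le d\le N$. Let $\gamma\le1/2$, and for rounds let $p\le1/4$. There are universal $c,C>0$ such that every learner, proper or not, has expected excess risk at least $ce^{-C\mathcal E}$ in some model satisfying Assumption 1.*

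The proofs are in Appendices A.3 and A.4. In the binary setting of Theorem 5, take $\varepsilon$ below a universal constant and write $L=\log(1/\varepsilon)$. The two theorems show that excess risk $\varepsilon$ is attainable from rounds exactly when

$$k\gtrsim\frac{L}{\sqrt{p\gamma^2}}\qquad\text{and}\qquad\log\frac Nd\gtrsim L+\frac{L^2}{p\gamma^2k},\tag{4}$$

with different universal constants for necessity and sufficiency. In comparison, cleaning individual items requires $k\gtrsim L/(p\gamma^2)$ by Theorem 2(i).

The gap can be large. If $\sqrt p\ll\gamma/L$, then at the shortest length allowed by (4), an item whose edit probabilities are of order $p$ is unlikely to be edited at all. For dated histories, only the second condition in (4) remains, with $T$ in place of $k$. With $p$, $\gamma$ and $T$ fixed, the sample complexity is therefore $d\exp(\Theta(\log^2(1/\varepsilon)))$.

### 2.4 Departures from the Review Assumptions

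Some items may attract no attention, and on others reviewers may prefer a wrong answer. Such items add at most $4\beta$ to the risk bound, however large the signed weights are. The Markov property is a stricter requirement. We prove no comparable protection against reviewers whose behavior drifts over time.

Equation (4) concerns what can be extracted from a large log of limited depth. It does not imply a saving in the total number of reviews $Nk$. The lower bounds use items that share their features but differ in difficulty, so further structure relating $Q$ to $X$ could permit faster rates.

## 3 RELATED WORK

**Corrections and repeated labels.** PCL (Anonymous, 2026) supplies the question studied here. It uses one infallible review on a selected subset, whereas we use several fallible reviews per item. Dawid & Skene (1979) and Liu et al. (2023) rely on conditionally independent annotations. Gupta et al. (2016) recover mixtures of finitely many Markov chains under rank conditions, whereas our mixture may contain a different chain for every item. Signed loss corrections for known class-conditional noise appear in Natarajan et al. (2013).

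**Few observations on many units.** For independent coin tosses, Tian et al. (2017) and Vinayak et al. (2019) show that a large population improves the resolution for the distribution of biases from $k^{-1/2}$ to $(k\log N)^{-1/2}$, and eventually to $k^{-1}$. A recent preprint (arXiv:2612.48663) obtains rates governed by $k\min\{\log N,k\}$ for threshold functionals under a margin condition. Wu & Yang (2019) find a square-root-logarithmic exponent for support size estimation. These are the closest precedents for our three regimes.

The additional difficulty here is that the chain determines which label is tested next. The truth may be absent from the record, the label space may be infinite, and the comparison is between unknown rates with no fixed threshold. Our lower bound adapts the moment-matching method used by Wu & Yang. The scale $1/(\gamma\sqrt p)$ is also familiar from polynomial degree bounds for approximate counting (Nayak & Wu, 1999).

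**Deconvolution and extrapolation.** Lemma 7 is a deconvoluting kernel in the sense of Stefanski & Carroll (1990). Lemma 8 uses Carleman's classical method of analytic continuation with an exponential weight. Its arcsine geometry also governs the extrapolation of completely monotone functions (Brown & Grabovsky, 2024). Extrapolating a single irreversible event beyond a window is studied in cure models (Escobar-Bach & Van Keilegom, 2019). Our histories have no event that certifies a label. Adding artificial jumps to a chain is a standard device from uniformization.

## 4 CONCLUSION

Under admissible Markov review, correction histories support learning without any trusted label. We determined the binary minimax exponent up to a universal factor, jointly in pool size, history length, attention and stability. The upper bound extends to countable label spaces. Sharp constants, the optimal dependence on $r$, and adaptation to unknown $(p,\gamma,r)$ remain open.

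## A PROOFS

### A.1 Proof of Theorem 2

**A one-parameter family.** Set $\tilde Y_0=0$, $q_{10}=p$ and $q_{01}=a$. Let $a_-=(1-\gamma)p$ and $a_+=p/(1-\gamma)$. The item is admissible with $Y=0$ when $a\le a_-$, and with $Y=1$ when $a\ge a_+$. Write $\sigma(a)=-1$ and $\sigma(a)=+1$ in these two cases. Since $\gamma\le1/2$, the excluded gap $\Gamma=(a_-,a_+)$ satisfies

$$\Gamma\subset(p-\gamma p,\ p+2\gamma p)\subset(p/2,\ 2p).\tag{5}$$

Let $P_a$ be the law of $k$ independent Bernoulli($a$) variables or, for dated histories, of a rate-$a$ Poisson process on $[0,T]$. These variables can drive the moves from 0 to 1. An independent source, whose law does not depend on $a$, drives the moves back. The history is thus a fixed randomized function of a draw from $P_a$.

**(i) Individual labels.** Take $a=a_\pm$ with equal probabilities. Then

$$\mathrm{KL}(P_{a_-}\|P_{a_+})\le\frac{k(a_+-a_-)^2}{a_+(1-a_+)}\le\frac{9k\gamma^2p^2}{p/2}=18kp\gamma^2.$$

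By the Bretagnolle–Huber inequality, the average error of any test is at least $\frac14e^{-\mathrm{KL}}$. Other items are independent of this one and do not help.

**(ii) Snapshots.** For this part, take $\tilde Y_0=0$, $q_{01}=2pu$ and $q_{10}=2p(1-u)$. Then $\mathbb P(\tilde Y_t=1)=(1-(1-2p)^t)\,\mathbb Eu$. In the first model, let $(Y,u)$ equal $(1,2/3)$ or $(0,1/4)$ with probabilities $3/5$ and $2/5$. In the second, use $(0,1/3)$ or $(1,3/4)$ with the same probabilities. All four types are admissible, and $\mathbb Eu=1/2$ in both models.

**(iii) Entire histories.** We use the Remez inequality of Tikhonov & Yuditskii (2020). Suppose a polynomial of degree at most $n$ has modulus at most 1 on a subset of the unit circle of length at least $2\pi-s$, where $0<s<2\pi$. Then its modulus on the whole circle is at most $\mathsf T_n(\sec(s/4))$, where $\mathsf T_n$ is the Chebyshev polynomial.

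**Lemma 6.** *Let $I=[u,v]\supset\Gamma$, and suppose that $\zeta:=\int_\Gamma((a-u)(v-a))^{-1/2}\,da\le\pi/2$. For each integer $J\ge1$ there is a signed measure $\mu$ on $I\setminus\Gamma$ with $\|\mu\|_1\le1$ that annihilates polynomials of degree at most $J$ and satisfies $\int\sigma\,d\mu\ge\frac13e^{-3J\zeta}$.*

*Proof.* By Hahn–Banach and the Riesz representation theorem, it suffices to bound from below the uniform distance on $I\setminus\Gamma$ between $\sigma$ and such polynomials. Suppose that $|P-\sigma|\le\eta<1$ there. Then $P$ has a zero in $\Gamma$, and $|P^2-1|\le3\eta$ on $I\setminus\Gamma$.

Substitute $a=u+(v-u)\sin^2(\varphi/2)$. Then $P^2-1$ becomes a trigonometric polynomial of degree at most $2J$, and $\Gamma$ corresponds to two arcs of total length $2\zeta$. Multiplying by $e^{2iJ\varphi}$ and applying the Remez inequality at the zero of $P$ gives

$$1\le3\eta\,\mathsf T_{4J}(\sec(\zeta/2))\le3\eta e^{3J\zeta}.$$

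The last step uses $\operatorname{arccosh}(\sec x)=\int_0^x\sec t\,dt\le\sqrt2\,x$ for $0\le x\le\pi/4$. ∎

Given a signed measure $\mu$ on the admissible values of $a$, with total mass zero and $\|\mu\|_1\le1$, choose a probability measure $\Pi_0\ge|\mu|/2$ with $\int\sigma\,d\Pi_0=0$. This is done by adding mass at $a_-$ and $a_+$. Define the probability measures

$$\Pi_\pm=\Pi_0\pm\mu/2.\tag{6}$$

Apply Lemma 6 with $I=[0,1]$ and $J=k$. By (5), $\Gamma$ lies in the lower half of $I$, so $\zeta\le\pi/2$. Also $\zeta\le3\gamma p/\sqrt{p/4}=6\gamma\sqrt p$. Every history has probability given by a polynomial in $a$ of degree at most $k$. Hence $a\sim\Pi_+$ and $a\sim\Pi_-$ give the same observed law. Their values of $\mathbb P(Y=1)$ differ by $\frac12\int\sigma\,d\mu\ge\frac16e^{-18k\gamma\sqrt p}$. ∎

### A.2 Proof of Theorem 3

Write $\mathrm{Gamma}(n,\lambda)$ for the law of a sum of $n$ independent exponential variables of rate $\lambda$. We need two lemmas about this family.

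**Lemma 7 (Sharpening a rate estimate).** *Let $n\ge1$ and $s\ge2$ be integers, let $\gamma\in(0,1]$, and let $G\sim\mathrm{Gamma}(n,1)$. There is a real integrable function $K$ whose convolution with the law of $\log G-\mathbb E\log G$ is a probability density $h$ satisfying*

$$\int_{|u|\ge\gamma/4}h(u)\,du\le e^{-s},\qquad \|K\|_1\le\exp\Big\{C_0\Big(s+\frac{s^2}{\gamma^2n}\Big)\Big\},$$

*where $C_0$ is universal.*

*Proof.* Put $\alpha=24/\gamma$ and let $h(u)$ be the density proportional to $(\sin(\alpha u)/(\alpha u))^{2s}$. Since $(\sin x/x)^2\ge1/2$ on $[-1,1]$, we have $\int(\sin x/x)^{2s}dx\ge2^{1-s}$. The tail mass of $h$ is therefore at most

$$2^s\int_6^\infty x^{-2s}dx\le2^s6^{1-2s}\le3^{-s}.$$

Similarly, $\int|u|h(u)\,du\le\alpha^{-1}(6+2^s\int_6^\infty x^{1-2s}dx)\le7/\alpha$. Thus $\hat h(\omega)=\int e^{i\omega u}h(u)\,du$ satisfies $|\hat h|\le1$ and $|\hat h'|\le7/\alpha$. It vanishes outside $[-\Omega,\Omega]$, where $\Omega=2s\alpha$.

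Let $\phi$ be the characteristic function of $\log G-\mathbb E\log G$. The Weierstrass product for the Gamma function gives

$$\frac1{\phi(\omega)}=\prod_{l\ge n}\Big(1+\frac{i\omega}l\Big)e^{-i\omega/l}.$$

Because $\sum_{l\ge n}l^{-2}\le2/n$, this has modulus at most $e^{\omega^2/n}$, and its logarithmic derivative has modulus at most $2|\omega|/n$.

Define $K$ by $\hat K=\hat h/\phi$. This transform is Hermitian, continuously differentiable and compactly supported. For $b>0$, Cauchy–Schwarz gives $\|K\|_1^2\le(\pi/b)\int(b^2+u^2)K(u)^2du$. Optimizing over $b$ and applying Plancherel's identity yields

$$\|K\|_1^2\le\|\hat K\|_2\|\hat K'\|_2\le e^{2\Omega^2/n}\big(28s+4\Omega^2/n\big).$$

Substituting $\Omega=48s/\gamma$ proves the bound. ∎

**Lemma 8 (Compensating for a short window).** *Let $m\ge1$ be an integer and $p,T>0$. There is a real function $w$, vanishing on $(T,\infty)$, such that*

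$$|\mathbb Ew(S)-1|\le2e^{-m}\qquad\text{whenever }S\sim\mathrm{Gamma}(m,\lambda)\text{ and }\lambda\ge p.$$

*It satisfies $|w|\le1$ if $pT\ge4m$, and $|w|\le\exp(16\pi m^2/(pT))$ otherwise.*

*Proof.* Markov's inequality for $e^{\lambda S/2}$ gives $\mathbb P(S>4m/p)\le2^me^{-2m}\le e^{-m}$. If $pT\ge4m$, take $w=\mathbf 1_{[0,T]}$.

Otherwise set $t_0=8m/p$, $\theta_0=\arcsin(T/t_0)\in(0,\pi/6)$ and $\tau=4m/\theta_0$. Define

$$D(\theta)=\frac{e^{\tau(\theta-\theta_0)}}{\theta-\theta_0}\Big(\frac{\theta_0}\theta\Big)^{m+1},\qquad w(t)=\frac1{2\pi}\int_{\mathbb R}\mathbf 1\Big\{t\le\frac T{\cosh y}\Big\}\operatorname{Re}D\Big(\frac\pi2+iy\Big)dy.$$

On the line $\operatorname{Re}\theta=\pi/2$, we have $|D(\theta)|\le e^{\tau\pi/2}\theta_0/|\theta-\theta_0|^2$ and $\int|\theta-\theta_0|^{-2}dy\le3$. Hence $|w|\le e^{\tau\pi/2}$. The stated size bound follows from $\theta_0\ge pT/(8m)$.

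The distribution function of $S$ extends to the entire function

$$F(z)=\frac{(\lambda z)^m}{(m-1)!}\int_0^1u^{m-1}e^{-\lambda zu}\,du.$$

For $\operatorname{Re}z>0$, it satisfies $|F(z)|\le(|z|/\operatorname{Re}z)^mF(\operatorname{Re}z)\le(|z|/\operatorname{Re}z)^m$. If $z=T/\sin\theta$ with $\theta=x+iy$ and $0<x\le\pi/2$, then $\operatorname{Re}z>0$ and

$$\frac{|z|}{\operatorname{Re}z}=\sqrt{1+\cot^2x\,\tanh^2y}\le\frac{|\theta|}x.$$

Thus $\Phi(\theta)=F(T/\sin\theta)D(\theta)$ is $O(y^{-2})$ as $|y|\to\infty$ in the strip $\theta_0/2\le x\le\pi/2$. Its only pole there is at $\theta_0$, with residue $F(t_0)$. The residue theorem gives

$$F(t_0)=\frac1{2\pi}\int\Phi(\pi/2+iy)\,dy-\frac1{2\pi}\int\Phi(\theta_0/2+iy)\,dy.$$

Since $\sin(\pi/2+iy)=\cosh y$, the real part of the first term is $\mathbb Ew(S)$. On the second line, $|\theta-\theta_0|=|\theta|$, so $|\Phi|\le2^me^{-2m}\theta_0/|\theta|^2$. The second term therefore has modulus at most $2^me^{-2m}\le e^{-m}$. Finally, $1-e^{-m}\le F(t_0)\le1$. ∎

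*Proof of Theorem 3.* Constants below depend only on $r$. Set

$$M=2\lceil4/r\rceil,\quad s=\lceil L+\log(12M)\rceil,\quad n=\max\Big\{\Big\lceil\frac{C_1L}\gamma\Big\rceil,\Big\lfloor\frac{pT}{4M}\Big\rfloor\Big\},\quad m=Mn,$$

where $C_1$ is chosen in Step 4. Note that $8/r\le M\le10/r$. Steps 1–5 condition on the item and regard its history as continuing forever.

**Step 1: add artificial events.** The learner generates an independent Poisson process of rate $p$. An *event* is either an edit or a point of this process. Let $V_0=\tilde Y_0$, let $V_i$ be the label after event $i$, and let $S_i$ be the wait from then until the next event.

The sequence $V=(V_0,\dots,V_{m-1})$ is a Markov chain. Given $V$, the times $S_0,\dots,S_{m-1}$ are independent exponentials with rates $b_{V_i}$, where $b_j=a_j+p$. Every $b_j$ is at least $p$, even for an inadmissible item.

For an admissible item and $j\ne Y$, we have $a_j\ge b_j/2$. It follows that

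$$b_Y\le(1-\gamma/2)b_j,\qquad\mathbb P(V_{i+1}=Y\mid V_i=j)=q_{jY}/b_j\ge r/2.\tag{7}$$

Let $\mathcal C$ be the set of labels that appear at least $n$ times in $V$, so that $|\mathcal C|\le M$. By (7), each pair $(V_{2i},V_{2i+1})$ contains $Y$ with conditional probability at least $r/2$ given the earlier pairs. The number of appearances of $Y$ therefore dominates a binomial variable of mean $mr/4\ge2n$. For an admissible item, Chernoff's bound gives

$$\mathbb P(Y\notin\mathcal C)\le e^{-n/4}.\tag{8}$$

**Step 2: compare the candidates.** For $j\in\mathcal C$, let $G_j$ be the sum of the first $n$ waiting times at label $j$. Given $V$, the variables $b_jG_j$ are independent $\mathrm{Gamma}(n,1)$. With $K$ from Lemma 7, define

$$U(j)=\int_{\mathbb R^{\mathcal C}}\mathbf 1\{\log G_j+u_j>\log G_l+u_l\ \text{ for all }l\in\mathcal C\setminus\{j\}\}\prod_{l\in\mathcal C}K(u_l)\,du_l$$

for $j\in\mathcal C$, and $U(j)=0$ elsewhere. Since $\|K\|_1\ge1$, we have $\|U\|_1\le\|K\|_1^M\le e^B$, where

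$$B=C_2\big(L+L^2/(\gamma^2n)\big)$$

and $C_2$ does not depend on $C_1$.

Suppose $\mathcal C$ is nonempty. By Fubini's theorem and Lemma 7, $\mathbb E[U\mid V]$ is the law of $\arg\max_{j\in\mathcal C}(-\log b_j+\xi_j)$, where the $\xi_j$ are independent with density $h$. The common centering constant does not affect the maximizer. In particular, $\mathbb EU$ is a sub-probability measure for every item, so $\|\mathbb EU-\delta_Y\|_1\le2$.

For an admissible item, (7) gives $\log b_j-\log b_Y\ge\gamma/2$ for all $j\neq Y$. The maximizer is then $Y$ whenever $Y\in\mathcal C$ and all $|\xi_j|<\gamma/4$. Together with (8), this yields

$$\|\mathbb EU-\delta_Y\|_1\le2e^{-n/4}+2Me^{-s}.\tag{9}$$

**Step 3: restrict to the window.** Let $S=\sum_{i<m}S_i$ and set $W=w(S)U$, with $w$ from Lemma 8. This is computable from the history on $[0,T]$, because it is zero unless event $m$ has occurred by time $T$.

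Multiplying all waiting times by a common factor leaves $U$ unchanged. Thus $U$ is a function of $V$ and the proportions $x_i=S_i/S$. Given these, a change of variables shows that $S$ has density proportional to

$$t^{m-1}\exp\Big(-t\sum_{i<m}b_{V_i}x_i\Big).$$

This is a Gamma law with shape $m$ and rate at least $p$. Applying Lemma 8 conditionally gives, for every item,

$$\|\mathbb EW-\mathbb EU\|_1\le2e^{B-m}.\tag{10}$$

**Step 4: collect the bounds.** Take $C_1=\max\{12,4C_2\}$. Since $n\ge C_1L/\gamma$, we have $B\le n/2$ and $n\ge12L$. The right sides of (9) and (10) then sum to at most $4e^{-3L}+e^{-L}/6\le e^{-L}$. This proves (2) for both kinds of item.

Since $n\ge pT/(8M)$, we have $B\le C(L+L^2/(p\gamma^2T))$. If $pT\ge4m$, then $|w|\le1$. Otherwise $n=\lceil C_1L/\gamma\rceil$, and Lemma 8 gives $|w|\le\exp(CL^2/(p\gamma^2T))$. This proves (1).

**Step 5: pass to rounds.** Place the successive reviews at the points of an independent rate-one Poisson process generated by the learner. The result is a dated history with the same $Q$. Apply the construction above with window $T=k/8$ and accuracy parameter $L+1$.

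The learner knows this history unless more than $k$ reviews fall in the window. That event has probability at most $(eT/k)^k\le e^{-k}$, and on it we set $W=0$. If $k\ge CL/(\gamma\sqrt p)$ with $C$ large enough, the dated bound gives $\|W\|_1\le e^{k/2}$, and also $k/2\ge L+1$. The truncation changes $\mathbb EW$ by at most $e^{-L-1}$. Since $2e^{-L-1}\le e^{-L}$, both (1) and (2) hold after enlarging $C$.

**Step 6: identification.** The signed measure

$$A\times\{y\}\ \mapsto\ \mathbb E\big[\mathbf 1\{(X,\tilde Y_0)\in A\}\,W(y)\big]$$

is determined by the observed law. By (2), it lies within $e^{-L}+2\beta$ of the law of $(X,\tilde Y_0,Y)$ in $\|\cdot\|_1$. For two models with the same observed law and violation probabilities $\beta,\beta'$, the laws of $(X,\tilde Y_0,Y)$ are thus within total variation distance $e^{-L}+\beta+\beta'$.

For (i), take $L=k\gamma\sqrt p/C$. If this is below 1, the claim is trivial. For (ii), let $L\to\infty$ and then let $p,\gamma,r\downarrow0$. The admissible sets increase to full measure, so $\beta,\beta'\to0$. ∎

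### A.3 Proof of Theorem 4

**Uniform deviation.** For a $[0,1]$-valued class of pseudo-dimension at most $d$, the expected absolute Rademacher supremum on any $N$ points is at most a universal multiple of $\sqrt{d/N}$. This follows from the entropy bound for VC-subgraph classes and Dudley's integral (van der Vaart & Wellner, 1996, Sections 2.6 and 2.14).

Suppose $\|W\|_1\le\bar W$. List the at most $M$ support points of each $W_i$, padding with zero weights. Symmetrize, split the sum according to position in these lists, and remove the weights by contraction. This gives

$$\mathbb E\sup_f|\hat R(f)-\mathbb E\hat R(f)|\le C\bar W\sqrt{d/N}.$$

By (2), $|\mathbb E\hat R(f)-R(f)|\le e^{-L}+2\beta$ for every $f$. Therefore

$$\mathbb ER(\hat f)-\inf_fR(f)\le C\bar W\sqrt{d/N}+2e^{-L}+4\beta.\tag{11}$$

**Choice of accuracy.** Take $L=c\mathcal E$ with $c\le1/4$ sufficiently small. If $L<1$, the theorem is trivial for $C\ge e$. Otherwise the condition on $k$ in Theorem 3 holds, and (1) allows $\log\bar W\le C(c+c^2)H\le H/4$. Since $\sqrt{d/N}=e^{(1-H)/2}$, the first term of (11) is $O(e^{-H/4})=O(e^{-L})$.

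**Long histories.** Suppose $p\gamma^2T\ge CH$, where $T=k/8$ for rounds. Use Step 1 of Appendix A.2 with $n=\lfloor pT/(4M)\rfloor$. Let $W$ be the point mass at the candidate with the largest $G_j$. Set $W=0$ if there is no candidate or the required events are not observed.

For an admissible item with $j,Y\in\mathcal C$ and $j\neq Y$, apply Chernoff's bound with parameter $(b_j-b_Y)/2$. By (7),

$$\mathbb P(G_j\ge G_Y\mid V)\le\Big(\frac{4b_jb_Y}{(b_j+b_Y)^2}\Big)^n\le e^{-n\gamma^2/16}.$$

Hence $\mathbb P(W\ne\delta_Y)\le e^{-n/4}+Me^{-n\gamma^2/16}+e^{-m}$, with an additional $e^{-k}$ for rounds. For large $C$ the total is at most $e^{-H}/2$. Thus (11) applies with $\bar W=1$ and $L=H$. ∎

### A.4 Proof of Theorem 5

We use the family of Appendix A.1. For dated histories, read $T$ for $k$ unless the two cases are distinguished.

**Reduction to one signed measure.** Suppose that $\mu$ has total mass zero and

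$$\|\mu\|_1\le1,\qquad\int\sigma\,d\mu=\eta>0,\qquad\Big\|\int P_a\,\mu(da)\Big\|_1\le\frac dN.\tag{12}$$

Let $X$ be uniform on points $x_1,\dots,x_d$ shattered by $\mathcal F$. For $v\in\{-,+\}^d$, draw $a\sim\Pi_{v_i}$ at $x_i$, with $\Pi_\pm$ from (6). A Bayes classifier belongs to $\mathcal F$, and disagreeing with it at one point costs $\eta/(2d)$.

Changing one coordinate of $v$ changes the law of one observation by at most $1/(2N)$ in total variation. It therefore changes the law of the sample by at most $1/2$. Averaged over $v$, any learner errs at each point with probability at least $1/4$. Its expected excess risk is at least $\eta/8$ for some $v$.

It remains to obtain each term in the definition of $\mathcal E$.

**The term $H$.** The measure $\mu=\frac d{2N}(\delta_{a_+}-\delta_{a_-})$ satisfies (12) with $\eta=d/N\ge e^{-H}$.

**The term $\gamma\sqrt p\,k$, for rounds.** The measure used for Theorem 2(iii) has $\int P_a\,\mu(da)=0$. It satisfies (12) with $\eta\ge\frac13e^{-18k\gamma\sqrt p}$.

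**The term $\gamma\sqrt{pkH}$.** Put $J=\lceil2H\rceil\le3H$ and $\kappa=J/(64k)$. For rounds with $J\ge k$, the preceding bound already suffices, since $k\le\sqrt{3kH}$. If $\kappa<16\gamma^2p$, then $H\le J\le32\gamma\sqrt{pkJ}$, and the first bound suffices. We may therefore assume that $16\gamma^2p\le\kappa$, and for rounds that $J<k$.

Choose an interval $I=[a_*-\Delta,a_*+\Delta]$ as follows.

* If $p\le\kappa$, take $a_*=\Delta=2\kappa$. By (5), $\Gamma$ lies in the lower half of $I$. Thus $\zeta\le\pi/2$ and $\zeta\le3\gamma\sqrt{p/\kappa}$.
* If $p>\kappa$, take $a_*=p$ and $\Delta=\sqrt{\kappa p}$. Since $2\gamma p\le\Delta/2$, the gap lies in the middle half of $I$. Thus $\zeta\le4\gamma\sqrt{p/\kappa}\le1$.

In both cases $I\subset[0,\infty)$ and $\Delta^2/a_*\le2\kappa$. For rounds, also $I\subset[0,1/2]$. Lemma 6 supplies a measure $\mu$ that annihilates polynomials of degree at most $J$, with

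$$\eta\ge\tfrac13\exp\big(-12J\gamma\sqrt{p/\kappa}\big)=\tfrac13\exp\big(-96\gamma\sqrt{pkJ}\big).$$

To check the last condition of (12), note that the inner product of $dP_a/dP_{a_*}$ and $dP_{a'}/dP_{a_*}$ in $L^2(P_{a_*})$ equals

$$\Big(1+\frac{(a-a_*)(a'-a_*)}{a_*(1-a_*)}\Big)^k\qquad\text{or}\qquad\exp\Big(\frac{T(a-a_*)(a'-a_*)}{a_*}\Big)$$

for rounds and dated histories, respectively. Expand in powers of $(a-a_*)(a'-a_*)$ and integrate against $\mu\otimes\mu$. Terms of order at most $J$ vanish. Since $2k\Delta^2/a_*\le J/16$, Cauchy–Schwarz gives

$$\Big\|\int P_a\,\mu(da)\Big\|_1^2\le\sum_{l>J}\frac{(J/16)^l}{l!}\le\sum_{l>J}4^{-l}\le4^{-J}.$$

Finally, $2^{-J}\le e^{-H}\le d/N$, so (12) holds. The largest of the lower bounds obtained is at least $ce^{-C\mathcal E}$, with universal constants. ∎
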